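# Stale Hard Negatives in Contrastive Learning: A Sharp Threshold between Neural- and Dimensional-Collapse

Claude

*Autonomous unpublished manuscript*

## Abstract

Hard-negative sampling has been found to steer contrastive learning away from Dimensional-Collapse (DC) and towards the optimal geometry, Neural-Collapse (NC). We show that it can do the opposite when the negatives are stale, that is, when they are mined by the representation from the previous round of training. For the InfoNCE loss with exponential hardening of level $\beta$, the threshold is $\beta=1$. If $\beta<1$ and there are enough negatives per anchor, the rounds converge to NC from all initial class vectors. If $\beta\ge1$ and there are many classes, a vanishingly small jitter in the mining scores makes DC recur forever, again from all initial class vectors. For general smooth losses and hardening functions, we determine the trajectory from random initialization in the many-class limit. Each round inverts the spectrum of the miner and erases its large principal components. Above the threshold, the representations come to alternate between two complementary tight frames, so every second round loses at least half of the dimensions. We also find the critical fraction of negatives that can be replaced per round without causing this collapse.

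## 1 Introduction

Contrastive learning (CL) aligns an anchor with a positive sample and separates it from negative samples. Jiang, Nguyen, Aeron and Ishwar [1] study a general form of hard-negative sampling, in which a *hardening function* favors negatives that are close to the anchor. They prove that the hard supervised CL (HSCL) loss with balanced classes is minimized by NC, where each class is mapped to a vertex of a regular simplex. In their experiments, ordinary negatives leave the class means nearly rank-deficient, which is DC. Hardness levels such as $\beta=5$ and $\beta=10$ repair this defect.

The representation enters the HSCL loss twice, as the map being evaluated and as the map that selects the negatives. Large retrieval systems separate these roles. They mine negatives with a frozen model, train on them, and mine again [2]. This suggests a question:

> *What geometry is learned when the two copies of the representation differ, and does repeated mining still lead to NC?*

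NC is the only fixed point of this procedure (Corollary 1), so one might expect a positive answer. We show that the answer depends on one number, the relative hardness $\kappa$. It compares the slope of the hardening function with the curvature of the loss. For InfoNCE with $k$ negatives and exponential hardening, $\kappa=\beta(1+O(1/k))$.

### 1.1 Main contributions

Theorem 1 proves global geometric convergence to NC for InfoNCE when $\beta<1$. It holds for every number of classes $C\ge 3$, and the required number of negatives does not depend on $C$.

Theorem 2 is a converse for general smooth losses and hardening functions. Suppose that a fraction $\rho$ of the negatives is replaced in each round and that $\rho(1+\kappa)>2$. Under a small jitter, any short window of rounds then contains a dimensionally collapsed representation, except with probability $e^{-\Omega(C^2)}$.

Theorems 3 and 4 describe the geometry as $C\to\infty$. One round acts on the eigenvalues of the Gram matrix by
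$$\lambda\mapsto(\theta-\kappa\lambda)_+,$$
where $\theta$ preserves the trace. The limiting dynamics converge to NC if $\rho(1+\kappa)<2$. If $\rho(1+\kappa)>2$, they erase almost every direction infinitely often. For $\rho=1$ we identify the limiting two-cycle.

## 2 Related work

### 2.1 Representation geometry

NC was identified in [3] and shown to be optimal for contrastive losses in [4, 5, 1]. Imbalanced classes are treated in [6] through a convex program over Gram matrices, and our Lemma 2 is a reduction of the same kind. Jing et al. [7] attribute DC to strong augmentation and to implicit regularization. The DC found here needs neither, since it occurs at the exact global minimizer of each round. Exponential hardening comes from [8].

### 2.2 Stale negatives and repeated retraining

Zhan et al. [9] show that small loss on static hard negatives need not give a good ranking. Sun et al. [10] observe experimentally that negatives disappear in one round and return in the next, and they mitigate this by retaining old negatives. Neither work characterizes the learned geometry.

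Repeated mining is an instance of repeated risk minimization in performative prediction [11]. The basic theorem there gives convergence when a worst-case ratio of sensitivity to curvature is below one. Khorsandi et al. [12] show that the resulting rates are tight in the worst case, and they analyze mixtures of past data. Our $\kappa$ is a ratio of the same type, evaluated at a single point. We show that it locates the transition in the contrastive problem, and we describe what happens beyond it. To our knowledge, the link between stale negatives and loss of rank is new.

## 3 Contrastive Learning Framework

### 3.1 Mathematical model

*Notation.* Let $C\ge3$, let $J$ be the $C\times C$ all-ones matrix, and put $P=I-J/C$. Let $\mathcal E$ be the set of positive semidefinite $C\times C$ matrices with unit diagonal. The Gram matrix of NC is $G^*=\frac{C}{C-1}P$.

We write $\|V\|$ and $\|V\|_1$ for the $\ell_2$ and $\ell_1$ norms of the *off-diagonal* entries of a matrix $V$. The mean of the off-diagonal entries in row $i$ is $\overline V_i$, and $\doteq$ denotes equality off the diagonal. The usual Frobenius norm and inner product are $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$.

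We use the supervised model of [1], with $C$ equiprobable classes whose distributions $\mathcal D_1,\dots,\mathcal D_C$ have disjoint supports. Given their common label $i$, the anchor $x$ and the positive $x^+$ each have law $\mathcal D_i$, and they may be dependent. A representation is any measurable map $f$ into the unit ball of $\mathbb R^d$, where $d\ge C-1$. Its loss on negatives $x^-_{1:k}$ is
$$\psi\big(f(x)^\top(f(x_1^-)-f(x^+)),\dots,f(x)^\top(f(x_k^-)-f(x^+))\big).$$

**Definition 1 (Loss, hardening function, relative hardness).** Both $\psi,\eta:\mathbb R^k\to\mathbb R$ are symmetric in their arguments. The loss $\psi$ is three times continuously differentiable, with positive first partial derivatives and a positive definite Hessian. The hardening function $\eta$ is twice continuously differentiable, positive, and argument-wise non-decreasing. We put
$$b=\frac{\partial_1^2\psi(-1,\dots,-1)}{\partial_1\psi(-1,\dots,-1)},\qquad \kappa=\frac1b\cdot\frac{\partial_1\eta(0)}{\eta(0)}.$$

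The main example is InfoNCE with exponential hardening, where $\alpha>0$ and $\beta\ge0$:
$$\psi(t_{1:k})=\log\Big(\alpha+\sum_l e^{t_l}\Big),\qquad \eta(t_{1:k})=\prod_l e^{\beta t_l},\qquad \kappa=\beta\,\frac{k+\alpha e}{k+\alpha e-1}.\tag{1}$$
In this example, $\beta\ge1$ implies $\kappa>1$.

**Definition 2 (Effective dimension).** For $G\in\mathcal E$, let $d_{\rm eff}(G)=C^2/\|G\|_F^2$.

The Cauchy–Schwarz inequality gives $d_{\rm eff}(G)\le\operatorname{rank}G$. At NC both sides equal $C-1$.

### 3.2 Stale hard-negative sampling

A *score matrix* is a symmetric matrix with off-diagonal entries in $[-2,2]$.

**Definition 3 (Negatives mined by a score matrix $T$).** Given the anchor label $i$, draw labels $j_1,\dots,j_k\ne i$ with probability proportional to $\eta(T_{ij_1},\dots,T_{ij_k})$. Then draw the $x_l^-\sim\mathcal D_{j_l}$ independently of each other and of $(x,x^+)$.

If $T$ is the Gram matrix of a representation that is constant on classes, this is the hard-negative distribution of [1] for that representation.

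**Definition 4 (Iterated mining).** Fix $G_0\in\mathcal E$, a refresh fraction $\rho\in(0,1]$, and a jitter level $\sigma\in[0,C^{-1/2}]$. For $t\ge0$, put
$$T_t=G_t+\sigma\Xi_t,$$
where the $\Xi_t$ are independent symmetric matrices with zero diagonal and IID uniform signs above it. Mix the distributions mined by $T_0,\dots,T_t$ with weights
$$a_{t,0}=(1-\rho)^t,\qquad a_{t,s}=\rho(1-\rho)^{t-s}\quad(1\le s\le t).$$
Minimize the expected loss under this mixture, and let $G_{t+1}$ be the Gram matrix of the resulting class means.

Thus $\rho=1$ means that only the latest miner is used. Lemma 2 shows that $G_{t+1}$ is well defined and that every trained representation is constant on classes. Class-level mining is therefore a restriction only on the initial miner. Throughout, we write
$$\omega=\rho(1+\kappa)-1.$$

## 4 Theoretical results

Unless stated otherwise, $A$ and $c$ are positive constants that depend only on $\psi,\eta,\rho$. They may change from line to line, but they never depend on $C$, $\sigma$ or $t$.

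### 4.1 One round of training

For score matrices $G,T$, and with $j_1,\dots,j_k$ IID uniform on the labels other than $i$, define
$$F(G;T)=\frac1C\sum_i\frac{\mathbb E[\eta(T_{ij_1},\dots,T_{ij_k})\,\psi(G_{ij_1}-1,\dots,G_{ij_k}-1)]}{\mathbb E[\eta(T_{ij_1},\dots,T_{ij_k})]},$$
$$w_{ij}=\frac{\mathbb E[\eta(T_{ij},T_{ij_2},\dots,T_{ij_k})\,\partial_1\psi(G_{ij}-1,G_{ij_2}-1,\dots,G_{ij_k}-1)]}{\partial_1\psi(-1,\dots,-1)\ \mathbb E[\eta(T_{ij_1},\dots,T_{ij_k})]}.$$
Let $W(G;T)$ have zero diagonal and off-diagonal entries $(w_{ij}+w_{ji})/2>0$. By the symmetry of $\psi$ and $\eta$,
$$\nabla_GF(G;T)=\frac{k\,\partial_1\psi(-1,\dots,-1)}{C(C-1)}\,W(G;T).$$

**Lemma 1 (Gradient estimates).** *For all score matrices $G,G',T,T'$:*

*(i) $\langle W(G;T)-W(G';T),\,G-G'\rangle\ge c\|G-G'\|^2$.*

*(ii) $\|W(G;T)-W(G';T')\|\le A(\|G-G'\|+\|T-T'\|)$.*

*(iii) With $Q_{ij}=G_{ij}^2+T_{ij}^2$,*
$$W(G;T)\doteq J+b(G+\kappa T)+v\mathbf 1^\top+\mathbf 1v^\top+E,\tag{2}$$
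*where $|v_i|\le A(|\overline G_i|+|\overline T_i|)$ and $|E_{ij}|\le A(Q_{ij}+\overline Q_i+\overline Q_j)$. In particular, $\|E\|_1\le A\|Q\|_1$ and $\|E\|\le A\|Q\|$.*

**Proof.** All arguments of $\psi$ and $\eta$ lie in a fixed compact set. On that set, $\eta$ is bounded above and away from zero, the relevant derivatives are bounded, and $\nabla^2\psi\succeq cI$.

(i) The mined label distribution is at least $c$ times the uniform one. Hence the second derivative of $F(\cdot;T)$ in a direction $V$ is at least $c\|V\|^2/(C(C-1))$. Integrate from $G'$ to $G$.

(ii) Put $D_{ij}=|G_{ij}-G'_{ij}|+|T_{ij}-T'_{ij}|$. Then $|w_{ij}-w'_{ij}|\le A(D_{ij}+\overline D_i)$. Replacing entries by their row means increases neither $\|\cdot\|$ nor $\|\cdot\|_1$, and the claim follows.

(iii) Let $b'=(k-1)\,\partial_1\partial_2\psi/\partial_1\psi$, evaluated at $(-1,\dots,-1)$. Divide the numerator and the denominator of $w_{ij}$ by their common value at $G=T=0$. By Taylor's theorem they become
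$$1+b\kappa\big(T_{ij}+(k-1)\overline T_i\big)+bG_{ij}+b'\overline G_i+O(Q_{ij}+\overline Q_i)$$
and $1+b\kappa k\overline T_i+O(\overline Q_i)$, respectively. The denominator is bounded away from zero, and $\overline G_i^{\,2}+\overline T_i^{\,2}\le\overline Q_i$. Therefore
$$w_{ij}=1+b(G_{ij}+\kappa T_{ij})+b'\overline G_i-b\kappa\overline T_i+O(Q_{ij}+\overline Q_i).$$
Symmetrizing gives (2). ∎

**Lemma 2 (Reduction to Gram matrices).** *Mix the distributions mined by finitely many $T_s$ with weights $a_s$. Then $\sum_sa_sF(\cdot;T_s)$ has a unique minimizer $G$ on $\mathcal E$. It is characterized by the existence of a matrix $M$ with*
$$M\succeq0,\qquad MG=0,\qquad M\doteq\sum_sa_sW(G;T_s).\tag{3}$$
*The representations that minimize the expected loss are exactly those that send each class almost surely to one unit vector, these vectors having Gram matrix $G$.*

**Proof.** Existence follows from compactness and uniqueness from Lemma 1(i). Conditions (3) are the Karush–Kuhn–Tucker conditions. They are necessary and sufficient because the problem is convex and $I$ is strictly feasible.

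The off-diagonal entries of $M$ are positive, so $M\ne0$ and all $M_{ii}>0$. Thus $\operatorname{rank}G\le C-1$, and $G$ is realized by unit vectors in $\mathbb R^d$. The corresponding representation has loss $\sum_sa_sF(G;T_s)$.

Now let $f$ be arbitrary, with class means $\mu_i$ and their Gram matrix $\Gamma$. Put $G'=\Gamma+\operatorname{diag}(1-\|\mu_i\|^2)\in\mathcal E$. Use $f(x)^\top f(x^+)\le1$, and then apply Jensen's inequality conditionally on the labels. This shows that the loss of $f$ is at least $\sum_sa_sF(G';T_s)$.

If $f$ is optimal, then $G'=G$, and hence
$$0=\langle M,G'\rangle\ge\sum_iM_{ii}(1-\|\mu_i\|^2).$$
So every $\mu_i$ is a unit vector. A distribution on the unit ball whose mean has unit norm is a point mass. ∎

Write $\mathcal R(T)$ for the minimizer of $F(\cdot;T)$ on $\mathcal E$.

**Corollary 1.** *We have $\|\mathcal R(T)-\mathcal R(T')\|\le A\|T-T'\|$. If $T$ is constant off the diagonal, then $\mathcal R(T)=G^*$. The only fixed point of $\mathcal R$ is $G^*$.*

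**Proof.** Let $G=\mathcal R(T)$ and $G'=\mathcal R(T')$. Lemma 1(i) and first-order optimality give
$$c\|G-G'\|^2\le\langle W(G';T')-W(G';T),\,G-G'\rangle,$$
and Lemma 1(ii) gives the first claim. For the second claim, (3) holds at $G^*$ with $M$ a positive multiple of $J$.

For the last claim we use [1, Theorem 1], which states that hardening never decreases the loss of the representation used for mining. In our notation, $F(G;G)\ge F(G;0)$. Also, $F(G^*;T)$ does not depend on $T$. A fixed point $G$ therefore satisfies
$$F(G;0)\le F(G;G)\le F(G^*;G)=F(G^*;0),$$
so $G=\mathcal R(0)=G^*$. ∎

### 4.2 Mild hardness leads to Neural-Collapse

In this subsection all constants depend only on $\alpha$.

**Theorem 1 (Global convergence for $\beta<1$).** *Consider (1) with $0\le\beta<1$ and $\rho=1$. There is a constant $A_0$ such that, if $k\ge A_0(1-\beta)^{-3}$, then for all $C$, all $G_0\in\mathcal E$, all $t$ and all realizations of the jitter,*
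$$\|G_t-G^*\|_F\le\frac{A_0\,C}{(1-\beta)^3}\left[\Big(\frac{1+\beta}2\Big)^{t/2}+\sigma\right].$$

The proof compares each iterate with a shrunken copy of the iterate from two rounds earlier. It uses the normalized norm $|V|=\|V\|/\sqrt{C(C-1)}$ and the convex function
$$\Phi(X)=\frac1C\sum_i\log\Big(\frac1{C-1}\sum_{j\ne i}e^{X_{ij}}\Big),\qquad\Phi(0)=0.$$

**Lemma 3.** *Let $G^*+H$ and $G^*+H'$ belong to $\mathcal E$, and let $T=G^*+H'+\sigma\Xi$. Put $\zeta=k/(k+\alpha e^{C/(C-1)})$. Then:*

*(i) $\Phi(H+\beta H')\ge c\,|H+\beta H'|^2$.*

*(ii) $\zeta^{-1}\big[F(G^*+H;T)-F(G^*;T)\big]$ differs from $\Phi(H+\beta H')-\Phi(\beta H')$ by at most $A(|H|^2/k+\sigma|H|)$.*

**Proof.** (i) Let $X=H+\beta H'$. Its entries lie in $[-4,4]$. Its off-diagonal mean $m$ is non-negative, because $\langle J,G\rangle\ge0=\langle J,G^*\rangle$ for $G\in\mathcal E$.

If a random variable $Y$ takes values in $[-4,4]$, then the second derivative of $u\mapsto\log\mathbb Ee^{uY}$ is at least $e^{-8}\operatorname{Var}Y$ on $[0,1]$. Apply this to each row. With $c_0=e^{-8}/2$, $u_i=\overline X_i-m$ and $V=\frac1C\sum_iu_i^2$, we obtain
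$$\Phi(X)\ge m+c_0\big(|X|^2-m^2-V\big).$$
Since $X$ is symmetric, the off-diagonal mean of $X_{ij}(u_i+u_j)$ equals $2V$. Since $\sum_i u_i=0$, the off-diagonal mean of $(u_i+u_j)^2$ is at most $2V$. The Cauchy–Schwarz inequality now gives $V\le|X|^2/2$. Finally, $m\ge c_0m^2$, which proves (i).

(ii) For anchor label $i$, the negative labels are IID with law $q(j)\propto e^{\beta T_{ij}}$, and $q(j)\le A/(C-1)$. Put $Y_l=e^{H_{ij_l}}$ and $R=\log\mathbb EY_1$. Let $h_i^2$ be the mean of $H_{ij}^2$ over $j\ne i$. Then $\operatorname{Var}Y_1\le Ah_i^2$ and $|R|\le Ah_i$.

The difference of the two losses for this anchor is
$$\mathbb E\log\Big(1-\zeta+\frac\zeta k\sum_lY_l\Big)=\log(1-\zeta+\zeta e^R)+O(h_i^2/k)=\zeta R+O(h_i^2/k).$$
The first equality is a Taylor expansion around the mean of $\frac1k\sum_l Y_l$. The second is a Taylor expansion around $R=0$, in which the second derivative is $O(1-\zeta)=O(1/k)$.

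Removing the jitter replaces $q$ by a law $q^0$ with $|q(j)-q^0(j)|\le A\sigma/(C-1)$. This changes $e^R$ by
$$\sum_j\big(q^0(j)-q(j)\big)\big(e^{H_{ij}}-1\big)=O(\sigma h_i).$$
Under $q^0$, the average of $R$ over $i$ is $\Phi(H+\beta H')-\Phi(\beta H')$. Since $\zeta\ge c$, averaging over $i$ proves (ii). ∎

*Proof of Theorem 1.* Put $H_t=G_t-G^*$ and $X_t=H_{t+1}+\beta H_t$. For $t\ge1$, the matrix $G^*+\beta^2H_{t-1}$ belongs to $\mathcal E$ by convexity, and
$$\beta^2H_{t-1}+\beta H_t=\beta X_{t-1}.$$
Compare this matrix with the minimizer $G_{t+1}$. Lemma 3(ii) and the inequality $\Phi(\beta X)\le\beta\Phi(X)$ give
$$\Phi(X_t)\le\beta\Phi(X_{t-1})+\frac Ak\big(|H_{t+1}|^2+|H_{t-1}|^2\big)+A\sigma\big(|H_{t+1}|+|H_{t-1}|\big).\tag{4}$$
By Lemma 3(i), for $t\ge0$ we also have
$$|H_{t+1}|\le\beta|H_t|+A\sqrt{\Phi(X_t)}.\tag{5}$$

Let $r=\sqrt{(1+\beta)/2}$ and $\delta_t=r^t+\sigma$, so that $r\delta_t\le\delta_{t+1}\le\delta_t$. For a fixed horizon $n$, define
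$$h=\max_{t\le n+1}\frac{|H_t|}{\delta_t},\qquad\varphi=\max_{t\le n}\frac{\Phi(X_t)}{\delta_t^2}.$$
Since $|H_0|\le2$ and $\Phi(X_0)\le4$, inequalities (4) and (5) imply
$$\varphi\le4+\frac\beta{r^2}\varphi+A\Big(h+\frac{h^2}k\Big),\qquad h\le2+\frac\beta rh+A\sqrt\varphi.$$
Both $\beta/r$ and $\beta/r^2$ are at most $1-(1-\beta)/2$. Eliminating $\varphi$ gives, for some $A_1\ge1$,
$$h^2\le A_1(1-\beta)^{-3}\big(1+h+h^2/k\big).$$
If $k\ge2A_1(1-\beta)^{-3}$, the last term can be absorbed on the left, and then $h\le4A_1(1-\beta)^{-3}$. This bound does not depend on $n$. ∎

### 4.3 Above the threshold, Dimensional-Collapse recurs

A converse that covers every initialization needs a perturbation, since $G^*$ is a fixed point. The jitter provides one, in the spirit of smoothed analysis [13]. Let $n_0\ge0$ be the least integer with $(1-\rho)^{n_0+1}\le1/C$. Thus $n_0=0$ when $\rho=1$.

**Theorem 2 (Recurrent DC from every initialization).** *Suppose that $\omega>1$. There is a constant $K>1$, depending only on $\psi,\eta,\rho$, with the following property. Let*
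$$\frac{2K}C\le\sigma\le\frac1{\sqrt C},\qquad N=\Big\lceil\log_\omega\frac K{\sigma\sqrt C}\Big\rceil.$$
*Fix any $G_0\in\mathcal E$ and any set $\mathcal I$ of $n_0+N+2$ consecutive positive integers. With probability at least $1-e^{-C(C-1)/10}$, at least one of the following holds:*

*(i) $\sum_{t\in\mathcal I}(C-\operatorname{rank}G_t)\ge C/200$;*

*(ii) $d_{\rm eff}(G_t)\le K/\sigma$ for some $t\in\mathcal I$.*

*In either case, $\sum_{t\in\mathcal I}\big(C-d_{\rm eff}(G_t)\big)\ge C/200$.*

For example, take $\rho=1$ and $\sigma=\varepsilon/\sqrt C$ with a small fixed $\varepsilon$. Any window of $O(\log(1/\varepsilon))$ rounds then contains, with overwhelming probability, a round with $\Omega(C/\log(1/\varepsilon))$ zero eigenvalues or with effective dimension $O(\sqrt C/\varepsilon)$.

The idea of the proof is that each round multiplies the jitter by $-\omega$. Only the dual matrix in (3) can offset this growth, and its rank is at most the number of lost dimensions. A random sign matrix, however, is far from all matrices of low rank. We prove this last fact by the sign-pattern counting method of [14].

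**Lemma 4 (Warren [15]).** *A list of $m$ real polynomials of degree at most $D$ in $n\le m$ variables takes at most $(4eDm/n)^n$ sign patterns in $\{-1,1\}^m$.*

**Corollary 2.** *Let $C>100$, let $B$ be a fixed matrix, and let $\Xi$ be distributed as in Definition 4. With probability at least $1-e^{-C(C-1)/10}$, every matrix $Y$ of rank at most $(C-1)/100$ satisfies $\|\Xi+B-Y\|_1>C^2/50$.*

**Proof.** Let $m=\binom C2$. Write $Y=UV^\top$, where $U$ and $V$ have $\lfloor(C-1)/100\rfloor$ columns. The entries of $Y-B$ above the diagonal are $m$ nonconstant quadratics in at most $m/25$ variables. By Lemma 4, they take at most $(200e)^{m/25}\le e^{0.26m}$ sign patterns. Zero entries can be removed by a small perturbation of $U,V$ that preserves the other signs.

Suppose that $\|\Xi+B-Y\|_1\le C^2/50$, which is at most $m/20$. Then $Y-B$ has the sign of $\Xi$ in all but at most $m/20$ of these positions. A Hamming ball of radius $m/20$ has at most $e^{0.2m}$ points, by the entropy bound. The probability of this event is therefore at most $e^{0.46m}2^{-m}\le e^{-m/5}$. ∎

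*Proof of Theorem 2.* Write $\mathcal I=\{t_0-n_0,\dots,t_0+N+1\}$ and $S_t=\sum_sa_{t,s}T_s$. Consider an outcome in which both (i) and (ii) fail. The constants $A$ below do not depend on $K$.

*Linearization.* For $s\in\mathcal I$, the failure of (ii) gives $\|G_s\|^2\le\sigma C^2/K$. We also have $\|\sigma\Xi_s\|^2\le C\le\sigma C^2/K$. For $t\ge t_0$, the rounds before $\mathcal I$ have total weight at most $1/C$ in $S_t$, and $\|T_s\|^2\le4C^2$ always. Hence
$$\|G_{t+1}\|^2+\sum_sa_{t,s}\|T_s\|^2\le A\sigma C^2/K\qquad(t_0\le t\le t_0+N).$$

Insert (2) into (3). The matrix $M$ has rank at most $C-\operatorname{rank}G_{t+1}$, and $J+v\mathbf 1^\top+\mathbf 1v^\top$ has rank at most two. For $t_0\le t\le t_0+N$ we obtain
$$G_{t+1}\doteq-\kappa S_t+Y_t+E_t,\tag{6}$$
where $\operatorname{rank}Y_t\le C-\operatorname{rank}G_{t+1}+2$ and $\|E_t\|_1\le A\sigma C^2/K$.

*Solving backwards.* Since $S_{t+1}=(1-\rho)S_t+\rho(G_{t+1}+\sigma\Xi_{t+1})$, equation (6) gives
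$$S_{t+1}\doteq-\omega S_t+\rho(\sigma\Xi_{t+1}+Y_t+E_t).$$
Iterate this $N$ times, and use (6) once more to eliminate $S_{t_0+N}$:
$$\begin{aligned}S_{t_0}+\rho\sigma\sum_{n=1}^N(-\omega)^{-n}\Xi_{t_0+n}\doteq{}&\frac{(-\omega)^{-N}}\kappa\big(Y_{t_0+N}+E_{t_0+N}-G_{t_0+N+1}\big)\\&-\rho\sum_{n=1}^N(-\omega)^{-n}\big(Y_{t_0+n-1}+E_{t_0+n-1}\big).\end{aligned}\tag{7}$$
The left side is defined for every outcome. It equals $\rho\sigma(\Xi_{t_0}+B)$, where $B$ is a function of the matrices $\Xi_s$ with $s\ne t_0$. Thus $B$ is independent of $\Xi_{t_0}$.

*Low-rank approximation.* Split $G_{t_0+N+1}=G'+G''$ spectrally, with $G'$ carrying the eigenvalues above $400$. The trace is $C$, so $\operatorname{rank}G'\le C/400$ and $\|G''\|_F^2\le400C$. By the choice of $N$,
$$\omega^{-N}\|G''\|_1\le20\,\omega^{-N}C^{3/2}\le20\sigma C^2/K.$$
Divide (7) by $\rho\sigma$ and sum the geometric series of errors. This produces a matrix $Y$ with
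$$\operatorname{rank}Y\le\frac C{400}+\frac C{200}+2(N+1),\qquad\|\Xi_{t_0}+B-Y\|_1\le\frac{AC^2}K.$$

The hypotheses imply $C\ge4K^2$ and $N\le1+\log_\omega\sqrt C$. For $K$ large enough, the two bounds are therefore at most $(C-1)/100$ and $C^2/50$. By Corollary 2, applied conditionally on $B$, such outcomes have probability at most $e^{-C(C-1)/10}$.

The last assertion of the theorem follows from $d_{\rm eff}\le\operatorname{rank}$ and $K/\sigma\le C/2$. ∎

**Remark 1.** The jitter alone does not cause the collapse. Take (1) with $\rho=1$, and let $\sigma$ be a large constant multiple of $1/C$. Since $C-d_{\rm eff}(G)\le\|G\|^2$, Theorem 1 shows that for $\beta<1$ and large $k$, only $O(1)$ effective dimensions are eventually missing. For $\beta\ge1$, Theorem 2 shows that $\Omega(C/\log C)$ are lost again and again.

**Remark 2.** In [1], DC means that the *centered* covariance of the class means is singular or badly conditioned. For $\rho=1$ and $\sigma=\varepsilon/\sqrt C$, alternative (ii) implies DC in this sense too.

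To see this, let $\lambda$ be the largest eigenvalue of $PG_{t-1}P$. Write the class vectors of round $t-1$ as $\mu+z_i$, with $\sum_iz_i=0$. Then
$$\big\|G_{t-1}-\|\mu\|^2J\big\|_F^2=2C\sum_i(\mu^\top z_i)^2+\|PG_{t-1}P\|_F^2\le3C\lambda.$$
Corollary 1 gives $\|G_t\|_F^2\le AC(1+\lambda)$. So (ii) forces $\lambda=\Omega(\sqrt C)$, while fewer than $C/2$ eigenvalues of $PG_{t-1}P$ exceed $2$.

### 4.4 Training inverts the spectrum of the miner

We now let $C\to\infty$, with $\psi,\eta,\rho$ fixed. For a function $g$, the matrix $g(G_0)$ is obtained by applying $g$ to the eigenvalues of $G_0$.

**Definition 5 (Delocalized initialization).** A sequence of matrices $G_0\in\mathcal E$, indexed by $C$, is *delocalized with spectrum $\nu$* if $\nu$ is a probability measure on some interval $[0,\Lambda]$, the eigenvalues of $G_0$ lie in $[0,\Lambda]$ for large $C$, and for every $n\ge1$,
$$\max_{i,j}\Big|(G_0^n)_{ij}-1(i=j)\int\lambda^n\,d\nu\Big|\to0.$$

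Section 5 shows that random initialization is delocalized. Define continuous functions on $[0,\Lambda]$ by
$$g_0(\lambda)=\lambda,\qquad y_t=\sum_sa_{t,s}g_s,\qquad g_{t+1}=(\theta_t-\kappa y_t)_+,\tag{8}$$
where $\theta_t$ is the unique number for which $\int g_{t+1}\,d\nu=1$. All these functions are non-negative with mean one, so
$$1\le\theta_t\le1+\kappa,\qquad0\le g_{t+1}\le1+\kappa.\tag{9}$$

**Theorem 3 (Spectral law).** *Let $G_0$ be delocalized with spectrum $\nu$, and let $\sigma=o(C^{-1/2})$, possibly $\sigma=0$. For every fixed $t$,*
$$\|G_t-g_t(G_0)\|_F=o(\sqrt C).$$
*In particular, the eigenvalue distribution of $G_t$ converges to the law of $g_t(\lambda)$ for $\lambda\sim\nu$.*

The first round gives $g_1(\lambda)=(\theta_0-\kappa\lambda)_+$. In the limit, training keeps the eigenvectors of the miner and reverses their order. By (9), it erases every component whose eigenvalue is at least $1+1/\kappa$.

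**Proof.** Put $\widehat G_s=g_s(G_0)$. By Definition 5 and uniform polynomial approximation, $\widehat G_s-I$ tends to zero uniformly in its entries. Its operator norm is bounded. We argue by induction on $t$, the case $t=0$ being trivial. Write $\widehat G=\widehat G_{t+1}$.

*A feasible candidate.* The matrix $P\widehat GP-\widehat G$ has entries $O(C^{-1/2})$ and Frobenius norm $O(1)$. Let $m=1+o(1)$ be the largest diagonal entry of $P\widehat GP$. Put
$$\widetilde G=m^{-1}P\widehat GP+\Delta,$$
where $\Delta\succeq0$ is the diagonal matrix that gives $\widetilde G$ unit diagonal. The entries of $\Delta$ are uniformly $o(1)$. Hence
$$\widetilde G\in\mathcal E,\qquad\|\widetilde G-\widehat G\|_F=o(\sqrt C),\qquad\langle J,\widetilde G\rangle=\operatorname{tr}\Delta=o(C).\tag{10}$$

*An approximate dual matrix.* Let $\widehat M=(\kappa y_t-\theta_t)_+(G_0)$. Then $\widehat M\succeq0$, $\|\widehat M\|_F=O(\sqrt C)$, and
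$$\widehat M\widehat G=0,\qquad\widehat G+\kappa y_t(G_0)=\theta_tI+\widehat M.\tag{11}$$

Apply Lemma 1(iii) to $(\widehat G,\widehat G_s)$ for $s\le t$. Because the operator norms are bounded, the vectors of row means have Euclidean norm $O(C^{-1/2})$. Thus $\|v\mathbf 1^\top\|_F=O(1)$. Moreover,
$$\|Q\|^2\le\max_{i\ne j}Q_{ij}\cdot\|Q\|_1=o(C).$$
Let $W_t=\sum_sa_{t,s}W(\cdot;T_s)$. Lemma 1(ii), the induction hypothesis, the bound $\|\sigma\Xi_s\|=o(\sqrt C)$, and (10)–(11) now give
$$\|W_t(\widetilde G)-J-b\widehat M\|=o(\sqrt C).$$

*Comparison with the minimizer.* Put $D=\widetilde G-G_{t+1}$, which has zero diagonal. Then
$$\begin{aligned}c\|D\|^2&\le\langle W_t(\widetilde G),D\rangle\\&\le\langle J+b\widehat M,\widetilde G\rangle+o(\sqrt C)\|D\|\\&\le o(C)+o(\sqrt C)\|D\|.\end{aligned}$$
The first inequality follows from Lemma 1(i) and the optimality of $G_{t+1}$. The second holds because $J+b\widehat M$ and $G_{t+1}$ are positive semidefinite. The third follows from (10) and (11).

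Hence $\|D\|=o(\sqrt C)$, which completes the induction. The statement about eigenvalues follows from the Hoffman–Wielandt inequality. ∎

**Theorem 4 (Long-run geometry).** *Let $\nu$ have no atoms, and let $g_t$ be given by (8).*

*(i) Neural-Collapse: if $\rho(1+\kappa)<2$, then $\sup|g_{t+1}-1|\le\kappa\Lambda r^t$, where $r=\max\{1-\rho,|\omega|\}<1$.*

*(ii) Recurrent erasure: if $\rho(1+\kappa)>2$, then for $\nu$-almost every $\lambda$, we have $g_t(\lambda)=0$ for infinitely many $t$.*

*(iii) Complementary two-cycle: if $\rho=1$ and $\kappa>1$, there is a number $\lambda_*$ such that, for all $\lambda\ne\lambda_*$,*
$$g_{2t+1}(\lambda)\to\frac{1(\lambda<\lambda_*)}p,\qquad g_{2t}(\lambda)\to\frac{1(\lambda>\lambda_*)}{1-p},$$
*where $p=\nu([0,\lambda_*])\in\big[\frac1{1+\kappa},\frac\kappa{1+\kappa}\big]$. Moreover, for $t\ge1$, $g_t(\lambda)=0$ implies $g_{t+2}(\lambda)=0$.*

**Proof.** We have
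$$y_{t+1}=(1-\rho)y_t+\rho(\theta_t-\kappa y_t)_+.\tag{12}$$
The right side is a piecewise affine function of $y_t$, with slopes $-\omega$ and $1-\rho$.

*Proof of (i).* By (12), the oscillation of $y_t$ on $[0,\Lambda]$ is at most $\Lambda r^t$. The oscillation of $g_{t+1}$ is at most $\kappa$ times as large, and $g_{t+1}$ has mean one.

*Proof of (iii).* Here $y_t=g_t$. Let $t\ge1$. The convex function $u\mapsto(\theta_t-\kappa u)_+$ vanishes at $u=1+\kappa$. On $[0,1+\kappa]$ it therefore lies below the chord $\theta_t(1-u/(1+\kappa))$. Substituting $u=g_t$ and integrating gives $1\le\theta_t\kappa/(1+\kappa)$. Together with (9),
$$\kappa\theta_t\ge1+\kappa\ge\theta_{t+1}.$$
Consequently, $g_t(\lambda)=0$ implies $g_{t+1}(\lambda)=\theta_t>0$ and $g_{t+2}(\lambda)=0$.

Let $Z_{\rm odd}$ and $Z_{\rm even}$ be the sets of $\lambda$ at which $g_t$ vanishes for some odd, respectively even, $t\ge1$. The preceding implication shows that they are disjoint. The function $g_t$ is non-increasing for odd $t$ and non-decreasing for even $t$. Hence $Z_{\rm odd}$ is an upper interval of $[0,\Lambda]$, and $Z_{\rm even}$ is a lower interval.

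If $\lambda$ and $\lambda'$ lie in neither set, then $|g_t(\lambda)-g_t(\lambda')|=\kappa^t|\lambda-\lambda'|$ for all $t$. By (9), $\lambda=\lambda'$. So the two intervals are separated by a single point $\lambda_*$.

Along odd $t$, we eventually have $g_t(\lambda)=0$ for each $\lambda>\lambda_*$, and $g_t(\lambda)=\theta_{t-1}$ for each $\lambda<\lambda_*$. Bounded convergence and $\int g_t\,d\nu=1$ give $p\,\theta_{t-1}\to1$. In the same way, $(1-p)\theta_{t-1}\to1$ along even $t$. This proves both limits, and (9) gives the range of $p$.

*Proof of (ii).* The case $\rho=1$ follows from (iii), so let $\rho<1$. By (12), each $y_s$ is piecewise affine with finitely many pieces, all of nonzero slope. Its level sets are therefore finite.

Let $U_s$ be the set of $\lambda$ with $g_t(\lambda)>0$ for all $t>s$. For $\lambda,\lambda'\in U_s$ and $t\ge s$,
$$y_t(\lambda)-y_t(\lambda')=(-\omega)^{t-s}\big(y_s(\lambda)-y_s(\lambda')\big).$$
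The left side is bounded and $\omega>1$, so $y_s$ is constant on $U_s$. Thus $U_s$ is finite, and $\bigcup_sU_s$ has $\nu$-measure zero. ∎

**Remark 3.** In case (iii), let $\Pi$ project onto the eigenvectors of $G_0$ with eigenvalue below $\lambda_*$. Let $C\to\infty$ and then $t\to\infty$, and measure distances by $C^{-1/2}\|\cdot\|_F$. The Gram matrices then alternate between $\Pi/p$ and $(I-\Pi)/(1-p)$.

These are the Gram matrices of a tight frame and of its Naimark complement, and one of them occupies at most half of the dimensions. Off the diagonal they are negative multiples of each other, so the hard negatives of one round are the easy negatives of the next. This is consistent with the alternation observed in [10].

**Remark 4 (Unsupervised sampling).** Theorems 2–4 also hold when the negative labels may equal the anchor label, provided that the anchor and the positive are conditionally independent. Here we set $G_{ii}=T_{ii}=1$ in $F$ and $W$.

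In Lemma 2, Jensen's inequality now gives the arguments $\Gamma_{ij}-\Gamma_{ii}\ge G'_{ij}-1$, and the rest of the proof is unchanged. Parts (i) and (ii) of Lemma 1 have the same proofs. Each $w_{ij}$ changes by $O(1/C)$, which adds $O(C)$ to $\|E\|_1$ and $O(1)$ to $\|E\|$ in part (iii). Both terms are within the errors already allowed in Theorems 2 and 3.

## 5 Achievability of the global optimum from random initialization

**Corollary 3.** *Let the initial class vectors be independent and uniform on the unit sphere of $\mathbb R^{C-1}$, and let $\sigma=0$. Almost surely, Theorems 3 and 4 apply, with $\nu$ the Marchenko–Pastur law on $[0,4]$. If $\rho=1$ and $\kappa>1$, the limiting fraction of dimensions that survive in any odd round satisfies*
$$\nu(g_{2t+1}>0)\le\Big(\frac6{\pi^2\kappa}\Big)^{1/3}.$$

**Proof.** Obtain the class vectors by normalizing the rows of a $C\times(C-1)$ matrix $Z$ with IID $N(0,1/(C-1))$ entries. Put $S=ZZ^\top$. Almost surely, the row norms tend uniformly to one and $\|S\|_{\rm op}\to4$. Hence $\|G_0-S\|_{\rm op}\to0$.

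By the Marchenko–Pastur theorem [16], the eigenvalue distribution of $S$ converges to the law $\nu$ of $\xi^2$, where $\xi$ has density $\frac1\pi\sqrt{4-\xi^2}$ on $[0,2]$.

The law of $S$ is orthogonally invariant. Fix a unit vector $u$ and condition on the eigenvalues of $S$, all at most $5$. By concentration on the sphere, $u^\top S^nu$ differs from $\operatorname{tr}(S^n)/C$ by more than $\delta$ with probability at most $2e^{-c_n\delta^2C}$. Take a union bound over $u=e_i$ and $u=(e_i\pm e_j)/\sqrt2$, and apply the Borel–Cantelli lemma. This verifies Definition 5.

For the last claim, let $\xi(u)$ be the quantile function of $\xi$. The density is at most $2/\pi$, so $\xi(v)^2-\xi(u)^2\ge\frac{\pi^2}4(v^2-u^2)$ for $u\le v$. Put $p_1=\nu(g_1>0)$. Then $\theta_0\ge\kappa\,\xi(p_1)^2$, and
$$1=\int_0^{p_1}\big(\theta_0-\kappa\,\xi(u)^2\big)\,du\ge\frac{\kappa\pi^2}4\int_0^{p_1}(p_1^2-u^2)\,du=\frac{\kappa\pi^2p_1^3}6.$$
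By Theorem 4(iii), $\nu(g_{2t+1}>0)\le p_1$. ∎

Consider $\beta=10$, a level at which fresh negatives nearly attain NC in the supervised experiments of [1]. With stale negatives and full replacement, more than $60\%$ of the dimensions are lost in every odd round in the many-class limit. Replacing a fraction $\rho<2/(1+\kappa)\approx2/11$ per round restores convergence to NC in the same limit.

## 6 Conclusion and open questions

The effect of hard negatives on representation geometry depends on which representation mines them. A stale miner pushes the learner away from the miner's own principal components. In the many-class limit this feedback dies out when $\rho(1+\kappa)<2$. When $\rho(1+\kappa)>2$ it produces recurrent DC, although every round is solved exactly and NC is the only fixed point.

Our results concern unrestricted representations, class-level initial miners, and exact minimization in each round. We have not tested them on trained networks. Three questions remain open.

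First, Theorem 1 covers InfoNCE with fixed $\alpha$ and $1-\beta\ge(A_0/k)^{1/3}$. Elsewhere below the threshold, we prove convergence only from delocalized initializations in the many-class limit. It is open for which other losses convergence is global.

Second, the two-cycle is obtained by letting $C\to\infty$ before $t\to\infty$. Theorem 2 holds at all times, but it guarantees a smaller loss of dimension. We do not know whether the two-cycle persists indefinitely at fixed $C$.

Third, with finitely many gradient steps per round, we expect a critical refresh interval that separates our regime from the fresh-negative regime of [1]. Determining it would connect the two.
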